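# Compression Is Free on Well-Connected Networks: Near-Optimal Decentralized Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic nonconvex-strongly-concave minimax optimization on a network of $K$ workers that broadcast $\delta$-contractive compressed messages. For condition number $\kappa$ and spectral gap $\rho$, the existing guarantee is $O(\kappa^4/(K\delta^3\rho^4\epsilon^3))$ rounds and samples per worker. We reduce the leading sample term to the optimal $\tilde O(\kappa^{3/2}/(K\epsilon^3))$ and the number of rounds to

$$\tilde O\left(\frac{\sqrt\kappa}{\epsilon^2}\left(\frac1{\sqrt\rho}+\frac{\theta}{\delta}\right)+\frac1\delta\right),\qquad \theta=\min\left\{1,\frac1{\sqrt K}+\frac{w_{\max}}{\rho}\right\},$$

where $w_{\max}$ is the largest mixing weight. On a well-connected network, an accelerated step therefore takes far fewer than the $1/\delta$ rounds needed to send one vector. For $\delta\ge\theta\sqrt\rho$, compression costs only logarithmic factors and an additive term. We prove the bound in a sharper form, in terms of spanning trees, and give a matching lower bound for zero-respecting methods with oblivious sparsification when $\kappa\gtrsim K\ln^2K$.

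## 1. Introduction

Adversarial training, AUC maximization and distributionally robust learning all lead to stochastic minimax problems. When the data are spread over $K>1$ workers that talk only to their neighbors, the problem reads

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)=\frac1K\sum_{k=1}^Kf^{(k)}(x,y).\tag{1}$$

The goal is an $\epsilon$-stationary point of $F(x)=\max_yf(x,y)$. Y. Zhang et al. (2026) combined gradient tracking, momentum and error feedback in the algorithm CE-DSGDAR. Their Theorem 4.4 bounds its iteration count by $O(\kappa^4/(K\delta^3\rho^4\epsilon^3))$.

Recent work suggests a more demanding benchmark. An optimal deterministic method takes $\tilde O(\sqrt\kappa/\epsilon^2)$ steps, and accelerated compressed gossip averages a vector in $\tilde O(1/(\delta\sqrt\rho))$ rounds (Yang et al., 2026). Their product is $\sqrt\kappa/(\delta\sqrt\rho\,\epsilon^2)$. Better routing alone cannot remove the factor $1/\delta$, since a worker needs that long to emit its own gradient. Removing it raises two challenges.

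1) **Challenges in Algorithmic Design.** In a typical step, each worker may send only a small part of its gradient and relay only a small part of the model. All workers must still agree on the next iterate.

2) **Challenges in Convergence Analysis.** Such partial messages are noisy, and acceleration amplifies noise. In particular, an error in the primal variable biases the dual gradient.

Our contributions are as follows.

- We show that a spectral gap yields many shallow spanning trees with almost disjoint inner nodes. They support fast unbiased averaging with any contractive compressor.
- We design an accelerated minimax method that tolerates this averaging when each worker contributes only a $K^{-1/2}$ fraction of its coordinates per step, on average. It attains the bounds in the abstract.
- We show that each $\epsilon^{-2}$ term of our round bound, in its tree form, is necessary within a class that contains the algorithm.

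## 2. Related Works

### 2.1. Stochastic Minimax Optimization Algorithms

The deterministic complexity is $\tilde\Theta(\sqrt\kappa\epsilon^{-2})$ (Lin et al., 2020; S. Zhang et al., 2021; Li et al., 2021). Under mean-square smoothness, H. Zhang et al. (2026) use $O(\kappa^{3/2}\epsilon^{-3})$ samples on one machine for Moreau-envelope stationarity. S. Zhang et al. (2026) and Song & Xu (2026) prove lower bounds of that order.

We use the proximal outer loop of the deterministic methods, acceleration of the dual function (Thekumparampil et al., 2019), and Catalyst (Lin et al., 2015). Our gradient estimators are those of SVRG and SARAH/SPIDER (Johnson & Zhang, 2013; Nguyen et al., 2017; Fang et al., 2018). Our potential uses a partial conjugate, as in Kovalev & Gasnikov (2022).

### 2.2. Decentralized Minimax Optimization Algorithms

Xian et al. (2021) obtained linear speedup for (1). Chen et al. (2024) use $O(\kappa^3\epsilon^{-3})$ samples in total and $\tilde O(\kappa^2\rho^{-1/2}\epsilon^{-2})$ rounds. Both send uncompressed vectors.

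### 2.3. Communication-Efficient Optimization Algorithms

For minimization with a server, independent compression of gradient differences gains a factor $\sqrt K$ (Gorbunov et al., 2021; He et al., 2023). Kovalev et al. (2021) found a regime of free compression for decentralized strongly convex minimization. Tyurin (2026) studies networks with per-edge bandwidth limits.

Our encoder uses the random rotation and rescaling of Vargaftik et al. (2021) and the repeated residual compression of Huang et al. (2022). Broadcasting along many dominating trees follows Censor-Hillel et al. (2014); see Draganić & Krivelevich (2024) for pseudorandom graphs. We additionally need these trees to have depth $\tilde O(\rho^{-1/2})$.

## 3. Decentralized Minimax Algorithm with Compressed Communication

### 3.1. Problem Setup

**Assumption 3.1.** For some $\delta\in(0,1]$, the compressor satisfies $\|a-\mathcal C(a)\|^2\le(1-\delta)\|a\|^2$ for every $a$ in $\mathbb R^{d_x}$ or $\mathbb R^{d_y}$.

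**Assumption 3.2.** The mixing matrix $W=[w_{jk}]$ of the graph is symmetric and doubly stochastic. Its second largest eigenvalue modulus is $\lambda<1$.

Write $\rho=1-\lambda$ and $w_{\max}=\max_{j,k}w_{jk}$, diagonal included.

In one *round*, each worker broadcasts one message to its neighbors. A message is a scalar multiple of an output of $\mathcal C$. For positively homogeneous compressors such as Top-$r$, it is itself an output of $\mathcal C$. The workers share a random seed.

**Definition 3.3.** An *$(m,H)$-backbone* consists of $m$ rooted spanning trees of depth at most $H$, such that each worker has children in at most two of them.

A breadth-first tree is a backbone with $m=1$. Given a backbone, put

$$\tau=H+\frac1{\delta m}+\frac1{\delta\sqrt K}.$$

### 3.2. Algorithm

The problem constants are defined in Section 4.1. We divide $f$ by $L$, so that $L=1$ and $\mu=1/\kappa$. Write $z=(x,y)$. The numbers $\gamma\le1/16$ and $c_*$ are sufficiently small absolute constants. All workers hold identical iterates, and every call uses fresh randomness.

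**Averaging.** The routine $\mathrm{Avg}_\omega(a_1,\dots,a_K)$, built in Lemma B.2, gives every worker the same unbiased estimate of $\frac1K\sum_ka_k$. Its variance is at most $\frac\omega K\sum_k\|a_k\|^2$. We apply it to the primal and dual blocks separately.

**Regularized problems.** For $\nu\in[\mu,1]$, a *level-$\nu$ problem* is a function

$$g(z)=f(z)+\|x\|^2-\tfrac{\nu-\mu}2\|y\|^2+\text{an affine function}.$$

A pair $(z,v)$ determines, up to a constant, a level-$\nu$ problem with $\nabla g(z)=v$. We call it the *problem of the pair*. An inexact gradient is thus the exact gradient of a linearly perturbed problem.

The routine $\mathrm{Diff}_{\nu,\omega}(z',z)$ estimates $\nabla g(z')-\nabla g(z)$. Each worker averages $\nabla f^{(k)}(z';\xi)-\nabla f^{(k)}(z;\xi)$ over $\lceil\nu^{-1}(1+\frac1{\omega K})\rceil$ samples. The workers apply $\mathrm{Avg}_\omega$ and add the exact contribution of the quadratic terms. Superscripts $x,y$ denote its blocks.

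**Accelerated solvers.** Both solvers below take a pair $(z_0,v)$ and run

$$u_0=y_0,\quad s_t=(1-\alpha)y_t+\alpha u_t,\quad y_{t+1}=s_t-\eta h_t,\quad u_{t+1}=u_t-\tfrac\eta\alpha h_t.\tag{2}$$

They keep a working point $z=(x,y)$, initially $z_0$. Step $t$ *moves to* $s_t$, in the sense defined below, and then computes $h_t$. After $t^*$ steps, with $t^*$ uniform on $\{0,\dots,n-1\}$, the solver moves to $y_{t^*}$ and returns $z$.

- $\mathrm{Direct}_\nu$ uses $\alpha=\sqrt\nu$, $\eta=1/6$, $n=\lceil32/(\gamma\alpha)\rceil$, and $\mathrm{Diff}_{\nu,\omega}$ with $\omega=c_*\gamma^2\alpha$. It keeps a vector $p$, initially $v_x$. To move to $s$, add $\mathrm{Diff}^x((x,s),z)$ to $p$ and set $y\leftarrow s$. Then repeat $\lceil2\log_2(1/\omega)\rceil$ times
$$x'=x-p/2,\qquad p\leftarrow p+\mathrm{Diff}^x((x',s),(x,s)),\qquad x\leftarrow x'.$$
The direction is $h_t=-v_y-\mathrm{Diff}^y(z,z_0)$.

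- $\mathrm{Nested}$ handles level $\mu$ when $\kappa>2K$. It uses $\nu=1/K$, $\beta=\nu-\mu$, $\alpha=\sqrt{\mu/\beta}$, $\eta=1/(2\beta)$, $n=\lceil8/(\gamma\alpha)\rceil$ and $\vartheta=c_*/n^3$. Let $s^-$ be the previous target, initially $y_0$. To move to $s$, set
$$(z,v)\leftarrow\mathrm{Repeat}_{\nu,\vartheta}\big(z,\ v+(0,\beta(s-s^-))\big).$$
The direction is $h_t=\beta(s_t-y)$.

Let $\mathrm{Solve}_\nu$ be $\mathrm{Direct}_\nu$ if $\nu\ge1/(2K)$, and $\mathrm{Nested}$ if $\nu=\mu<1/(2K)$. The routine $\mathrm{Repeat}_{\nu,\vartheta}(z,v)$ makes $\lceil\log_2(2\kappa/\vartheta)\rceil$ passes of

$$z'=\mathrm{Solve}_\nu(z,v),\qquad v\leftarrow v+\mathrm{Diff}_{\nu,c_*\vartheta\nu}(z',z),\qquad z\leftarrow z'.$$

**Outer loop.** Let $q_2=\lceil\sqrt{K/\kappa}\rceil$, and let $q_1$ be the least multiple of $q_2$ exceeding $\sigma/(\epsilon\sqrt\kappa)$. Set

$$B=1+\Big\lfloor\frac{\kappa\sigma^2}{K\epsilon^2}\Big\rfloor,\qquad b=\Big\lceil\kappa+\frac{\kappa^2q_1}{\gamma K}\Big\rceil,\qquad I=1+\big\lceil\log_2\big(\kappa^2(1+G^2/\epsilon^2)\big)\big\rceil,$$

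$$\omega_1=\frac\gamma{\kappa q_2},\qquad\omega_0=\frac{c_*\epsilon^2}{\kappa^4(N+2I)^2(G^2+\sigma^2+N\epsilon^2)}.$$

The routine $\mathrm{Polish}(z,c)$ makes $I$ passes. In each pass, every worker averages $\lceil\kappa B\rceil$ stochastic gradients at $z$, and $\mathrm{Avg}_{\omega_0}$ combines them into $v$. Then $z$ is replaced by the point returned by $\mathrm{Repeat}_{\mu,1/64}(z,v+(2(x-c),0))$.

---
**Algorithm 1**

1. Set $c_0=x_{\rm in}$ and $z_0=\mathrm{Polish}(z_{\rm in},c_0)$.
2. For $t=0,\dots,N-1$:
   - (a) If $q_1\mid t$, let $v_t^{(k)}$ be the mean of $B$ stochastic gradients at $z_t$. Otherwise obtain $v_t^{(k)}$ by adding to $v_{t-1}^{(k)}$ the mean of $b$ differences $\nabla f^{(k)}(z_t;\xi)-\nabla f^{(k)}(z_{t-1};\xi)$.
   - (b) If $q_2\mid t$, set $v_t=\mathrm{Avg}_{\omega_0}(v_t^{(k)})$. Otherwise set $v_t=v_{t-1}+\mathrm{Avg}_{\omega_1}(v_t^{(k)}-v_{t-1}^{(k)})$.
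   - (c) Set $z_{t+1}=\mathrm{Solve}_\mu(z_t,v_t+(2(x_t-c_t),0))$ and $c_{t+1}=x_{t+1}$.
3. Draw $t$ uniformly from $\{0,\dots,N-1\}$. Output the primal part $x_{\rm out}$ of $\mathrm{Polish}(z_t,c_t)$.
---

## 4. Convergence Analysis

### 4.1. Assumptions

The assumptions on the losses are those of Y. Zhang et al. (2026). Stochastic gradients are unbiased, and samples are independent.

**Assumption 4.1.** For every $k$ and $\bullet\in\{x,y\}$, $\mathbb E\|\nabla_\bullet f^{(k)}(z;\xi)-\nabla_\bullet f^{(k)}(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 4.2.** Each $\nabla_\bullet f^{(k)}(z;\xi)$ has variance at most $\sigma^2$.

**Assumption 4.3.** Each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave.

Let $\kappa=L/\mu$. For the initial point $z_{\rm in}$, fix $\Delta>0$ and $G$ with $F(x_{\rm in})-\inf F\le\Delta$ and $\frac1K\sum_k\|\nabla f^{(k)}(z_{\rm in})\|^2\le G^2$. Put $N=\lceil L\Delta/\epsilon^2\rceil$. The notation $\tilde O$ hides polylogarithmic factors in $K,\kappa,N,G/\epsilon,\sigma/\epsilon$.

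### 4.2. Convergence Rate

**Theorem 4.4.** *Under Assumptions 3.1 and 4.1–4.3, on a graph with an $(m,H)$-backbone, Algorithm 1 achieves $\mathbb E\|\nabla F(x_{\rm out})\|^2=O(\epsilon^2)$. It uses*

$$\tilde O\left(\sqrt\kappa\,N\left(H+\frac1{\delta m}+\frac1{\delta\sqrt K}\right)+\frac1\delta\right)\tag{3}$$

*rounds, and the number of samples per worker is*

$$\tilde O\left(N\left(\frac{\kappa^{3/2}\sigma}{K\epsilon}+\kappa^{3/2}+\frac{\kappa^2}K\right)+\frac{\kappa^2\sigma^2}{K\epsilon^2}\right).\tag{4}$$

**Corollary 4.5.** *Under Assumption 3.2, the backbone can be chosen so that (3) is*

$$\tilde O\left(\sqrt\kappa\,N\left(\frac1{\sqrt\rho}+\frac\theta\delta\right)+\frac1\delta\right),\qquad\theta=\min\left\{1,\frac1{\sqrt K}+\frac{w_{\max}}\rho\right\}.$$

For the lower bound, call an algorithm *sparse zero-respecting* if it obeys these rules.

- Each worker has a set of active coordinates, initially empty. Between rounds, it may query its exact gradient any number of times at points supported on this set. The supports of the answers become active.
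- In each round, a worker broadcasts all primal coordinates and a set of at most $\delta d_y$ dual coordinates. Those that are active at the sender become active at its neighbors.
- These sets may be random and correlated. They may depend on the graph, the dimensions and the problem constants, but not otherwise on the losses.
- The output is supported on coordinates that are active at some worker.

This covers Rand-$r$ and cyclic sparsification. It also covers Algorithm 1 started at zero with a Top-$r$ compressor, implemented as described after Lemma B.1.

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let $K\ge4$, $\kappa\ge C$ and $L\Delta\ge C\epsilon^2$. Consider a sparse zero-respecting algorithm that, after a prescribed number of rounds, guarantees $\mathbb E\|\nabla F\|^2\le\epsilon^2$ under Assumptions 4.1–4.3 in all dimensions.*

*(a) For all $m,H\ge1$ with $mH\le K/2$, it needs $\Omega(\sqrt\kappa N(H+\frac1{\delta m}))$ rounds on some graph with an $(m,H)$-backbone.*

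*(b) If $\kappa\ge CK\ln^2K$, it needs $\Omega(\sqrt\kappa N/(\delta\sqrt K))$ rounds on every graph.*

*Hence (3) is optimal in this class, up to logarithms, whenever both conditions hold.*

*Remark 4.7.* Treat $L,\Delta,\sigma$ as constants. An iteration of CE-DSGDAR uses one sample and four rounds. Its analysis requires the step size $K\epsilon/\kappa$ to be $O(1)$, so its bound is at least of order $\kappa^3/(\delta^3\rho^4\epsilon^2)$. Up to logarithms, Corollary 4.5 and (4) improve on it throughout that range. Bound (4) is free of $\delta$ and $\rho$. Summed over workers, its leading term matches the zero-respecting lower bound $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ for small $\epsilon$ (S. Zhang et al., 2026, Theorem 5.1).

*Remark 4.8.* The $\Omega(\delta^{-1}\epsilon^{-2})$ lower bound of Huang et al. (2022) does not apply here. It uses a shared random sparsifier that is contractive only in expectation, whereas Assumption 3.1 is pointwise.

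*Remark 4.9.* Unlike CE-DSGDAR, Algorithm 1 has nested loops and uses precomputed trees, a shared seed and, for non-homogeneous compressors, one scale factor per message. Theorem 4.6 does not cover data-dependent choices of coordinates. We do not claim that the lower-order terms of (4) are optimal.

### 4.3. Proof Sketch

The solver treats the two variables differently. The dual gradient is estimated afresh against a fixed reference point, so its noise averages out over the $\sqrt\kappa$ accelerated steps. The primal gradient is estimated recursively, so its error $e$ is a martingale. We include $e$ in the potential as a linear perturbation of the problem. Its increments then cost only their variance and cause no first-order bias.

As a result, relative variance $\omega\approx\kappa^{-1/2}$ is tolerable. When $\kappa>2K$, a Catalyst layer first reduces the condition number to $K$. Accurate averages, which cost $1/\delta$ rounds, are needed only about once every $\sqrt K$ steps.

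## 5. Examples

The table shows the factor multiplying $\sqrt\kappa/\epsilon^2$ in the round bound, up to logarithms, for uniform mixing weights.

| Graph | Gossip benchmark $1/(\delta\sqrt\rho)$ | Corollary 4.5 |
|---|---|---|
| Ring | $K/\delta$ | $K+1/\delta$ |
| Two-dimensional torus | $\sqrt K/\delta$ | $\sqrt K+1/\delta$ |
| Expander of degree $D$ | $1/\delta$ | $1+1/(\delta\min\{D,\sqrt K\})$ |
| Complete graph | $1/\delta$ | $1+1/(\delta\sqrt K)$ |

## 6. Conclusions

The cost of compression in decentralized minimax optimization falls as the network becomes larger and better connected. This gain is compatible with acceleration and with the optimal leading sample complexity. It remains open whether the term $1/(\delta\sqrt K)$ is necessary for small $\kappa$ or for general encodings.

## A. Terminology

In Appendices A and B, $L=1$, and $\lesssim$ hides absolute constants independent of $\gamma$ and $c_*$. Lemmas on subroutines are stated for fixed inputs and applied conditionally. Every operation of the algorithm preserves finite second moments. Define

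$$\|a\|_\nu^2=\|a_x\|^2+\frac{\|a_y\|^2}\nu,\qquad Q_\nu(z,z')=\nu\|z-z'\|^2+\frac1K\sum_k\|\nabla_yf^{(k)}(z)-\nabla_yf^{(k)}(z')\|^2.$$

A level-$\nu$ problem $g$ is $1$-strongly convex in $x$ and $\nu$-strongly concave in $y$. Let $z^*$ be its saddle point, and put

$$\Gamma(e,y)=g(z^*)-\min_x\{g(x,y)+\langle e,x-x^*\rangle\},\qquad\mathcal P_g(z)=\Gamma(0,y)+\|\nabla_xg(z)\|^2.$$

The minimizer $X(e,y)$ is $1$-Lipschitz in each argument. Hence $\Gamma$ is $1$-smooth in $e$. It is convex and $3$-smooth in $y$, with $\nabla_y\Gamma=-\nabla_yg(X(e,y),y)$. Taking $x=x^*$ gives the first bound below, and strong convexity gives the second:

$$\Gamma(e,y)\ge\tfrac\nu2\|y-y^*\|^2,\qquad\Gamma(e,y^*)\le\tfrac12\|e\|^2.\tag{5}$$

A nonnegative $\ell$-smooth function satisfies $\|\nabla\phi\|^2\le2\ell\phi$, and so $\phi(u')\le2\phi(u)+\ell\|u'-u\|^2$. Therefore

$$\Gamma(e',y)\le2\Gamma(e,y)+\|e'-e\|^2,\qquad\Gamma(e,y')\le2\Gamma(e,y)+3\|y'-y\|^2.\tag{6}$$

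## B. Convergence Analysis of Algorithm 1

### B.1. Useful Lemmas

**Lemma B.1.** *Let $\mathcal C$ act on $\mathbb R^d$, and let $r=1+\lfloor\delta(d-1)/2\rfloor$. With $J$ messages, a worker can broadcast an unbiased estimate of $v\in\mathbb R^r$ with variance at most $2^{-J}\|v\|^2$.*

*Proof.* The zero vector is sent exactly. For $v\neq0$, draw a uniformly random isometry $R:\mathbb R^r\to\mathbb R^d$ from the shared seed. Let $a=Rv$ and $c=\mathcal C(a)$. Assumption 3.1 gives

$$2\langle a,c\rangle\ge\delta\|a\|^2+\|c\|^2\ge2\sqrt\delta\|a\|\|c\|.$$

The message $\tilde c=\|a\|^2c/\langle a,c\rangle$ thus equals $a+e$ with $e\perp a$ and $\|e\|^2\le\|v\|^2/\delta$. The receiver computes $R^\top\tilde c=v+R^\top e$, which is exact if $r=1$.

Otherwise, given $a$ and $c$, the restriction of $R$ to $v^\perp$ is a uniform isometry into $a^\perp$. So $R^\top e$ has mean zero and second moment $\frac{r-1}{d-1}\|e\|^2\le\frac12\|v\|^2$. Apply this scheme $J$ times, each time to the remaining error. ∎

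We cut vectors into at most $5/\delta$ fixed *packets* of at most $r$ coordinates. For Top-$r$, where $\delta=r/d$, we omit the rotation, since a packet of $r$ coordinates passes through the compressor unchanged.

**Lemma B.2.** *For $\omega\in(0,1]$, $\mathrm{Avg}_\omega$ can be implemented in*

$$O\left(\log\frac{2K}\omega\cdot\Big(H+\frac1{\delta m}+\frac1{\delta(1+\omega K)}\Big)\right)$$

*rounds. The estimate $\mathrm{Diff}_{\nu,\omega}(z',z)$ is unbiased, and its blocks satisfy*

$$\mathrm{Var}^x\le2\omega\|z'-z\|^2,\qquad\mathrm{Var}^y\le\omega Q_\nu(z',z).\tag{7}$$

*Proof.* Let $q=\lceil\omega K/2\rceil\le K$ and $J=\lceil\log_2(4K^2/\omega)\rceil$. Each worker is assigned an independent uniform residue modulo $q$. It keeps the packets whose index has that residue and multiplies them by $q$. The result $b_k$ satisfies $\mathbb Eb_k=a_k$ and $\mathbb E\|b_k\|^2=q\|a_k\|^2$. So $\frac1K\sum_kb_k$ has variance at most $\frac\omega{2K}\sum_k\|a_k\|^2$.

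Distribute the packet indices evenly over the $m$ trees, and encode with Lemma B.1. There are three phases.

1. Every worker broadcasts its kept packets. This delivers the contribution of each leaf to its parent in every tree.
2. In slot $H-h+j$, each inner node at depth $h$ handles the $j$-th packet of its tree. It adds its own value to those decoded from its children and broadcasts the sum.
3. The messages of the root are relayed down the tree unchanged, again in a pipeline. Every worker decodes them and divides by $K$.

A worker is an inner node of at most two trees, so a slot takes $2J$ rounds. This gives the round bound.

Fix the $b_k$ and restrict them to one packet. The decoded total is $\sum_kb_k$ plus one encoding error per worker. These errors are martingale differences in bottom-up order. Let $Z$ be the sum of their second moments. Each encoded partial sum has second moment at most $K\sum_k\|b_k\|^2+Z$. Thus $Z\le K2^{-J}(K\sum_k\|b_k\|^2+Z)$, which gives $Z\le\frac\omega2\sum_k\|b_k\|^2$. Summing over packets, encoding adds variance at most $\frac{\omega q}{2K^2}\sum_k\|a_k\|^2\le\frac\omega{2K}\sum_k\|a_k\|^2$.

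For Diff with batch size $b'$, block $\bullet$ has variance at most

$$\frac\omega K\sum_k\|\nabla_\bullet f^{(k)}(z')-\nabla_\bullet f^{(k)}(z)\|^2+\frac{\omega+1/K}{b'}\|z'-z\|^2.$$

Since $(\omega+1/K)/b'\le\omega\nu$, (7) follows. ∎

**Lemma B.3.** *Every level-$\nu$ problem satisfies:*

*(a) $\|x-x^*\|^2+Q_\nu(z,z^*)+\|\nabla_yg(z)\|^2\lesssim\mathcal P_g(z)$, and hence $Q_\nu(z,z')\lesssim\mathcal P_g(z)+\mathcal P_g(z')$;*

*(b) $\mathcal P_{g+\langle a,\cdot\rangle}(z)\le4\mathcal P_g(z)+4\|a\|_\nu^2$, and hence $\mathcal P_g(z)\le4\|\nabla g(z)\|_\nu^2$.*

*Proof.* (a) Let $X=X(0,y)$ and $D=g(z^*)-g(x^*,y)$. Strong convexity gives $\|x-X\|\le\|\nabla_xg(z)\|$ and $\Gamma(0,y)\ge D+\frac12\|X-x^*\|^2$. This bounds $\|x-x^*\|^2$.

Next, $D\ge\frac\nu2\|y-y^*\|^2$. Also, $D$ is at least the average of the Bregman divergences between $y$ and $y^*$ of the convex $1$-smooth functions $-f^{(k)}(x^*,\cdot)$. Therefore

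$$D\ge\frac1{2K}\sum_k\|\nabla_yf^{(k)}(x^*,y)-\nabla_yf^{(k)}(z^*)\|^2.$$

Replacing $(x^*,y)$ by $z$ changes each gradient by at most $\|x-x^*\|$. This bounds $Q_\nu(z,z^*)$. Finally, $\|\nabla_yg(z)\|^2\le2Q_\nu(z,z^*)$, and $\sqrt{Q_\nu}$ is a metric.

(b) Up to a constant, $-\min_x\{g(x,y)+\langle a,z\rangle\}$ equals $\psi(y)=\Gamma(a_x,y)-\langle a_y,y-y^*\rangle$. By (5),

$$|\langle a_y,y-y^*\rangle|\le\Gamma(a_x,y)+\|a_y\|^2/(2\nu).$$

So $\psi(y)-\min\psi\le2\Gamma(a_x,y)+\|a_y\|^2/\nu$. Now apply (6) and $\|\nabla_xg+a_x\|^2\le2\|\nabla_xg\|^2+2\|a_x\|^2$. For the last claim, note that $z$ is the saddle point of $g-\langle\nabla g(z),\cdot\rangle$. ∎

The next lemma is the linear coupling estimate (Allen-Zhu & Orecchia, 2017) with an error term.

**Lemma B.4.** *Consider (2) with $\alpha\in(0,1]$ and $s_{-1}=y_0$. Let $\phi$ be convex and $\frac1{2\eta}$-smooth, and let $\zeta_t=h_t-\nabla\phi(s_t)$. For any $y^*$,*

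$$\begin{aligned}\phi(y_{t+1})+\tfrac{\alpha^2}{2\eta}\|u_{t+1}-y^*\|^2\le{}&(1-\alpha)\phi(y_t)+\alpha\phi(y^*)+\tfrac{\alpha^2}{2\eta}\|u_t-y^*\|^2\\&+\eta\|\zeta_t\|^2-\alpha\langle\zeta_t,u_t-y^*\rangle.\end{aligned}$$

*If $\mathbb E\|u_j-y^*\|^2\le R^2$ for all $j\le t$, then $\mathbb E\|s_t-y_t\|^2$ and $\mathbb E\|y_t-s_{t-1}\|^2$ are at most $4\alpha^2R^2$.*

*Proof.* Smoothness and convexity give

$$\phi(y_{t+1})\le\phi(s_t)-\tfrac\eta2\|h_t\|^2+\eta\|\zeta_t\|^2,$$

$$\phi(s_t)\le(1-\alpha)\phi(y_t)+\alpha\phi(y^*)+\alpha\langle h_t-\zeta_t,u_t-y^*\rangle.$$

Add these and expand $\|u_{t+1}-y^*\|^2$. For the second claim, $y_{t+1}=(1-\alpha)y_t+\alpha u_{t+1}$, so $y_t$ is a fixed convex combination of $u_0,\dots,u_t$. Moreover, $s_t-y_t=\alpha(u_t-y_t)$, and $y_t-s_{t-1}=\alpha(u_t-u_{t-1})$ for $t\ge1$. ∎

**Lemma B.5.** *Let $\nu\ge1/(2K)$, and let $g$ be the problem of $(z_0,v)$. The output $z$ of $\mathrm{Direct}_\nu$ satisfies*

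$$\mathbb E\mathcal P_g(z)\le\gamma\mathcal P_g(z_0).\tag{8}$$

*It uses $\tilde O(\tau/\sqrt\nu)$ rounds and $\tilde O(\nu^{-3/2})$ samples per worker.*

*Proof.* Let $P=\mathcal P_g(z_0)$. The error $e=p-\nabla_xg(z)$ is a martingale started at zero. Write $e_t$ for its value before step $t$, and define

$$V_t=\Gamma(e_t,y_t)+3\nu\|u_t-y^*\|^2.$$

By (5), $V_0\le7P$. We prove $\mathbb EV_t\le8P$ for $t\le n$ by induction. Assume it holds up to some $t<n$. By Lemma B.4, each move through step $t$ displaces $y$ by $\lesssim P$ in mean square. The same holds for a final move to $y_t$.

*Primal error.* For a move to $s$, let $A=\mathbb E[\|p\|^2+\|s-y\|^2]$ at its start. By (7), the first update leaves $\mathbb E\|p\|^2\le3A$. In each later update, the new $p$ has conditional mean $\nabla_xf(x',s)-\nabla_xf(x,s)$, of norm at most $\|p\|/2$. Its variance is at most $\omega\|p\|^2/2$. So each such update at least halves $\mathbb E\|p\|^2$.

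The move therefore ends with $\mathbb E\|p\|^2\le3\omega^2A$, and it adds at most $5\omega A$ to $\mathbb E\|e\|^2$. Initially $\|p\|^2\le P$, and $3\omega^2\le1/2$, so $A\lesssim P$ for every move. Consequently, after each move,

$$\mathbb E\|p\|^2\lesssim\omega^2P,\qquad\mathbb E\|e_{t+1}-e_t\|^2\lesssim\omega P,\qquad\mathbb E\|e\|^2\lesssim n\omega P.\tag{9}$$

Here $n\omega\le33c_*\gamma\le1$.

*Dual error.* Apply Lemma B.4 with $\phi=\Gamma(e_{t+1},\cdot)$. Let $z=(x,s_t)$ be the point after the move. Given the history up to that time, the mean of $\zeta_t$ has norm at most $\|x-X(e_{t+1},s_t)\|\le\|p\|$. By (7) and Lemma B.3(a), its variance is $\lesssim\omega(\mathcal P_g(z)+P)$. By (6),

$$\mathcal P_g(z)\le4\Gamma(e_t,y_t)+2\|e_t\|^2+3\|s_t-y_t\|^2+\|p-e_{t+1}\|^2,$$

which has expectation $\lesssim P$. Hence $\mathbb E\|\zeta_t\|^2\lesssim\omega P$, and

$$\alpha|\mathbb E\langle\zeta_t,u_t-y^*\rangle|\le\big(\mathbb E\|p\|^2\cdot\nu\mathbb E\|u_t-y^*\|^2\big)^{1/2}\lesssim\omega P.$$

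*Potential.* The increment $e_{t+1}-e_t$ has mean zero given the history before the move, which determines $e_t$ and $y_t$. Smoothness in $e$ gives

$$\mathbb E\Gamma(e_{t+1},y_t)\le\mathbb E\Gamma(e_t,y_t)+\tfrac12\mathbb E\|e_{t+1}-e_t\|^2.$$

By (5) and (9), $\mathbb E\Gamma(e_{t+1},y^*)\lesssim n\omega P$. So, for an absolute constant $C$,

$$\mathbb EV_{t+1}\le\mathbb EV_t-\alpha\mathbb E\Gamma(e_t,y_t)+C(1+\alpha n)\omega P.$$

Since $n(1+\alpha n)\omega\lesssim c_*$, the last terms sum to at most $P$ over $n$ steps. This closes the induction. It also gives $\mathbb E\Gamma(e_{t^*},y_{t^*})\le8P/(\alpha n)\le\gamma P/4$. By (6) and (9), the output satisfies $\mathbb E\mathcal P_g(z)\le\gamma P/2+O(c_*\gamma P)\le\gamma P$.

There are $\tilde O(\nu^{-1/2})$ calls to Diff. Since $\omega K=\Omega(\sqrt K)$, each takes $\tilde O(\tau)$ rounds and $O(1/\nu)$ samples. ∎

**Lemma B.6.** *Suppose $\mathrm{Solve}_\nu$ satisfies (8), and let $\vartheta\le1$. Let $g$ be the problem of $(z,v)$. The pair $(z^+,v^+)=\mathrm{Repeat}_{\nu,\vartheta}(z,v)$ has problem $g^+=g+\langle\chi,\cdot\rangle$, where $\mathbb E\chi=0$ and*

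$$\mathbb E\big[\kappa\mathcal P_{g^+}(z^+)+\|\chi\|_\nu^2\big]\le\vartheta\mathcal P_g(z).$$

*Proof.* Consider a pass that starts with value $P$ for its current problem. By (8) and Lemma B.3(a), $\mathbb EQ_\nu(z',z)\lesssim P$. By (7), the error $\chi_1$ of Diff has mean zero and satisfies

$$\mathbb E\|\chi_1\|_\nu^2\le3c_*\vartheta\,\mathbb EQ_\nu(z',z)\le\vartheta P/16.$$

By Lemma B.3(b), the next pass starts with expected value at most $4\gamma P+\vartheta P/4\le P/2$. The number of passes gives $\kappa\mathbb E\mathcal P_{g^+}(z^+)\le\vartheta\mathcal P_g(z)/2$. The errors are martingale differences, so $\mathbb E\|\chi\|_\nu^2\le\vartheta\mathcal P_g(z)/8$. ∎

**Lemma B.7.** *For every $\kappa$, $\mathrm{Solve}_\mu$ satisfies (8). It uses $\tilde O(\sqrt\kappa\tau)$ rounds and $\tilde O(\kappa^{3/2}+\kappa^2/K)$ samples per worker.*

*Proof.* By Lemma B.5, only Nested remains. There $\mu<\nu/2<\beta<\nu$. Let $P=\mathcal P_g(z_0)$. The function $g^s=g-\frac\beta2\|y-s\|^2$ is a level-$\nu$ problem. The envelope

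$$\phi(s)=\min_y\{\Gamma(0,y)+\tfrac\beta2\|y-s\|^2\}$$

is convex and $\beta$-smooth, with minimum $\phi(y^*)=0$. Its gradient is $\beta(s-\hat y(s))$, where $\hat y(s)$ is the dual part of the saddle point of $g^s$. By definition,

$$\mathcal P_{g^s}(z)=\mathcal P_g(z)+\tfrac\beta2\|y-s\|^2-\phi(s).\tag{10}$$

The working pair has problem $g^s+\langle e,\cdot\rangle$, where $s$ is the latest target. By Lemma B.6, $e$ is a martingale started at zero. By (10), the initial value of the pair is at most $P$.

Let $V_t=\phi(y_t)+\mu\|u_t-y^*\|^2$, so that $V_0\le3P$. Assume $\mathbb EV_j\le4P$ for $j\le t$. By Lemma B.4, each move adds a linear term whose expected squared $\|\cdot\|_\nu$-norm is at most

$$\beta\,\mathbb E\|s-s^-\|^2\lesssim\beta\alpha^2P/\mu=P.$$

The expected input values $A_j$ of successive calls to Repeat thus obey $A_{j+1}\le4\vartheta A_j+O(P)$. So $A_j\lesssim P$ and $\mathbb E\|e\|_\nu^2\lesssim n\vartheta P$. After each move, Lemma B.3 gives

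$$\mathbb E\mathcal P_{g^s}(z)\lesssim n\vartheta P,\qquad\mathbb E\|\zeta_t\|^2=\beta^2\mathbb E\|y-\hat y(s_t)\|^2\lesssim\beta n\vartheta P.$$

Lemma B.4 and Cauchy–Schwarz now yield

$$\mathbb EV_{t+1}\le\mathbb EV_t-\alpha\mathbb E\phi(y_t)+O(\sqrt{n\vartheta})P.$$

Since $n\sqrt{n\vartheta}=\sqrt{c_*}$, the induction closes, and $\mathbb E\phi(y_{t^*})\le4P/(\alpha n)\le\gamma P/2$. Equation (10) with $s=y_{t^*}$ gives (8).

There are $\tilde O(n)$ passes of Repeat, where $n=O(\sqrt{\kappa/K})$. Each takes $\tilde O(\sqrt K\tau+1/\delta)=\tilde O(\sqrt K\tau)$ rounds and $\tilde O(K^{3/2}+Kn^3)$ samples. Multiplying gives the stated costs. ∎

### B.2. Proof of Theorem 4.4

Let $g_c(z)=f(z)+\|x-c\|^2$. We first assume the following, and verify it in Step 4:

$$\text{every call to }\mathrm{Avg}_{\omega_0}\text{ has mean-square error at most }\epsilon^2/\kappa^2.\tag{11}$$

**Step 1: Polish.** In each pass, $e=v-\nabla f(z)$ satisfies $\mathbb E\|e\|_\mu^2\le3\epsilon^2/\kappa$. Let $P=\mathbb E\mathcal P_{g_c}(z)$ before the pass. Lemmas B.3(b) and B.6 give

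$$\mathbb E\big[\kappa\mathcal P_{g^+}(z^+)+\|\chi\|_\mu^2\big]\le\tfrac1{16}(P+3\epsilon^2/\kappa),\qquad g^+=g_c+\langle e+\chi,\cdot\rangle.\tag{12}$$

By Lemma B.3(b) again, the pass replaces $P$ by at most $P/2+27\epsilon^2/\kappa$.

Suppose that initially $P\lesssim\kappa G^2+\epsilon^2$. Then $P\lesssim\epsilon^2/\kappa$ before the last pass. Since $\nabla_yf=\nabla_yg^+-(e+\chi)_y$, (12) and Lemma B.3(a) show that the output satisfies

$$\mathbb E\mathcal P_{g_c}(z)\lesssim\epsilon^2/\kappa,\qquad\mathbb E\|\nabla_yf(z)\|^2\lesssim\epsilon^2/\kappa^2.\tag{13}$$

This applies to the first call, whose initial value is at most $4\kappa G^2$ by Lemma B.3(b).

**Step 2: the outer loop.** Let $\Phi(c)=\min_x\{F(x)+\|x-c\|^2\}$, and let $\hat x_t$ be the minimizer for $c_t$. It is the primal part of the saddle point of $g_{c_t}$. Define

$$P_t=\mathbb E\mathcal P_{g_{c_t}}(z_t),\qquad P_t'=\mathbb E\mathcal P_{g_{c_t}}(z_{t+1}),\qquad R_t=\mathbb E\|\hat x_t-c_t\|^2,$$

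$$E_t=\mathbb E\|v_t-\nabla f(z_t)\|_\mu^2,\qquad S_t=\mathbb EQ_\mu(z_{t+1},z_t).$$

Lemmas B.3 and B.7 give

$$P_t'\le16\gamma P_t+5E_t,\qquad S_t\lesssim P_t+E_t,$$

$$P_{t+1}\le4P_t'+16\mathbb E\|x_{t+1}-c_t\|^2\lesssim P_t'+R_t.$$

Testing $\hat x_t$ in the definition of $\Phi(c_{t+1})$ gives $\mathbb E\Phi(c_{t+1})\le\mathbb E\Phi(c_t)-R_t+O(P_t')$. Also $\inf F\le\Phi\le F$. Summing, for every $T\le N$,

$$\sum_{t\le T}P_t+\sum_{t<T}R_t\lesssim P_0+\Delta+\sum_{t<T}(\gamma P_t+E_t).\tag{14}$$

Let $\bar v_t=\frac1K\sum_kv_t^{(k)}$. We split the error in two parts, both measured in $\mathbb E\|\cdot\|_\mu^2$.

- The part $\bar v_t-\nabla f(z_t)$ is at most $2\kappa\sigma^2/(KB)\le2\epsilon^2$ when $q_1\mid t$. Otherwise it gains a martingale increment of size at most $2\kappa^2S_{t-1}/(Kb)\le2\gamma S_{t-1}/q_1$.
- The part $v_t-\bar v_t$ is at most $\epsilon^2$ when $q_2\mid t$, by (11). Otherwise $q_1\nmid t$. Since $b\ge\kappa$, it gains a martingale increment of size at most $2\kappa\omega_1S_{t-1}=2\gamma S_{t-1}/q_2$.

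An increment persists for at most $q_1$ or $q_2$ iterations, respectively. Hence

$$\sum_{t<T}E_t\lesssim N\epsilon^2+\gamma\sum_{t<T}(P_t+E_t).$$

Combine this with (14), $P_0\lesssim\epsilon^2$ and $\Delta\le N\epsilon^2$. For small $\gamma$,

$$\sum_{t\le T}P_t+\sum_{t<T}(R_t+E_t+S_t)\lesssim N\epsilon^2.\tag{15}$$

**Step 3: the output.** By (15), the last call to Polish starts with expected value $\lesssim\epsilon^2$. So (13) holds for its output $z$. Strong concavity and smoothness give

$$\begin{aligned}\|\nabla F(x)\|&\le\|\nabla_xf(z)\|+\kappa\|\nabla_yf(z)\|\\&\le\|\nabla_xg_{c_t}(z)\|+2\|x-\hat x_t\|+2\|\hat x_t-c_t\|+\kappa\|\nabla_yf(z)\|.\end{aligned}$$

Each term has second moment $\lesssim\epsilon^2$, by (13), (15) and Lemma B.3(a).

**Step 4: verification of (11).** We use induction over the calls. If (11) holds for all earlier calls, then the estimates of Steps 1 and 2 hold up to the current time.

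The current point is reached from $z_{\rm in}$ by at most $N+2I$ outer iterations and passes of Polish. By Lemma B.3(a), Step 1 and (15), each has mean-square displacement $\lesssim\kappa(\kappa G^2+N\epsilon^2)$. Each input $a_k$ of the current call is a batch gradient plus batch differences along this sequence. Minkowski's inequality gives

$$\frac1K\sum_k\mathbb E\|a_k\|^2\lesssim\kappa^2(N+2I)^2(G^2+\sigma^2+N\epsilon^2).$$

Multiplying by $\omega_0$ proves (11) for this call.

**Step 5: costs.** There are $N+\tilde O(1)$ calls to $\mathrm{Solve}_\mu$, and Lemma B.7 bounds their cost. The rest of Polish takes $\tilde O(\tau+1/\delta)$ rounds and $\tilde O(\kappa B+\kappa^2/K)$ samples.

Line 2(b) calls $\mathrm{Avg}_{\omega_0}$ at most $\min\{N,1+N\sqrt{\kappa/K}\}$ times, at $\tilde O(\tau+1/\delta)$ rounds each. It calls $\mathrm{Avg}_{\omega_1}$ only if $K>\kappa$. In that case $\omega_1K=\Omega(\sqrt{K/\kappa})$, so each such call takes $\tilde O(\sqrt\kappa\tau)$ rounds. This proves (3).

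Line 2(a) uses at most $B(1+N/q_1)+Nb$ samples. Since $\sigma/(\epsilon\sqrt\kappa)<q_1\le q_2+\sigma/(\epsilon\sqrt\kappa)$, bound (4) follows. ∎

### B.3. Proof of Corollary 4.5

Write $w=w_{\max}\ge1/K$. It suffices to construct a backbone with

$$m=\max\Big\{1,\Big\lfloor\frac\rho{128\,w\ln2K}\Big\rfloor\Big\},\qquad H=O(\rho^{-1/2}\ln2K).$$

Let $A$ be a nonnegative matrix with at most $K$ rows. Denote its columns by $A_v$, its row sums by $d_u>0$ and its column sums by $d_v'>0$. Let $\hat A_{uv}=A_{uv}/\sqrt{d_ud_v'}$. Define $\mathrm{gap}(A)=1-\sigma_2(\hat A)^2$, where $\sigma_2$ is the second singular value. This quantity is invariant under transposition, and $\mathrm{gap}(W)\ge\rho$.

With $M_v=\mathrm{diag}(A_v)-A_vA_v^\top/d_v'$, the condition $\mathrm{gap}(A)\ge\beta$ means that

$$\phi^\top\Big(\sum_vM_v\Big)\phi\ge\beta\min_{c\in\mathbb R}\sum_ud_u(\phi_u-c)^2\quad\text{for all }\phi.\tag{16}$$

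**Short paths.** Suppose $\mathrm{gap}(A)\ge\beta$ and the row sums are within a factor $4$ of each other. Then $\hat A\hat A^\top$ has eigenvalue $1$, with a unit eigenvector whose entries are at least $(4K)^{-1/2}$. Its other eigenvalues lie in $[0,1-\beta]$.

A scaled Chebyshev polynomial $\pi$ of degree $O(\beta^{-1/2}\ln2K)$ has $\pi(1)=1$ and $|\pi|\le1/(8K)$ on that interval. So all entries of $\pi(\hat A\hat A^\top)$ are positive. Any two rows are therefore joined by a path of length $O(\beta^{-1/2}\ln2K)$ in the bipartite support graph of $A$. Taking $A=W$ settles the case $m=1$.

**Sampling columns.** Suppose $A$ has unit row sums, entries at most $w$, and gap at least $\beta$. Keep each column independently with probability $p$. We have $0\preceq M_v\preceq wI$ and $M_v\mathbf1=0$.

We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite matrices of order at most $K$ and norm at most $w$, whose expected sum is $\succeq aI$. Their sum is $\succeq\frac a2I$ except with probability $Ke^{-a/(8w)}$.

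Apply this on $\mathbf1^\perp$ with $a=p\beta$, and apply scalar Chernoff bounds to the rows. Except with probability $3Ke^{-p\beta/(8w)}$, the new row sums lie in $[p/2,2p]$ and, by (16), the new gap is at least $\beta/4$.

**The trees.** Give each worker two independent uniform colors from $\{1,\dots,m\}$. Fix a color. Let $S$ and $S'$ be the workers that have it as first and second color, respectively.

Apply the sampling step with $p=1/m$ to $W$, keeping the columns in $S$. All row sums stay positive, so every worker is in $S$ or adjacent to it. The transpose of the result has unit row sums. Apply the step to it, keeping the columns in $S'$. Then the submatrix $W_{S,S'}$ has gap at least $\rho/16$ and row sums in $[p/2,2p]$. This succeeds for all colors except with probability $6Km(2K)^{-4}<1$.

By the short-path property, a root in $S$ reaches every worker in $O(\rho^{-1/2}\ln2K)$ steps, with all intermediate vertices in $S\cup S'$. Take the breadth-first tree that expands only members of $S\cup S'$. Each worker has children only in the trees of its two colors. ∎

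## C. Proof of Theorem 4.6

We combine dual chains (Li et al., 2021; S. Zhang et al., 2021), the splitting of alternate links between workers (Arjevani & Shamir, 2015), and waiting times for a sparsified coordinate (Huang et al., 2022).

**The primal function.** Carmon et al. (2020, Lemmas 1 and 2) provide $h\in C^2(\mathbb R^2)$ with three properties.

- It is bounded, as are its first and second derivatives.
- $h(u,v)=0$ for $|u|\le1/2$.
- The function $\bar f(a)=\sum_{i=1}^Th(a_{i-1},a_i)$, with $a_0=1$, satisfies $\|\nabla\bar f(a)\|_\infty>1$ whenever $a_T=0$.

For a large absolute constant $\Lambda$ and $b_0=1$, let

$$F(a,b)=\sum_{i=1}^T\Big[h(b_{i-1},a_i)+\frac\Lambda2(a_i-b_i)^2\Big].$$

Then $F(0)-\inf F=O(T)$. We claim that $a_T=0$ implies $\|\nabla F\|>1/4$. Otherwise, the derivatives in $a_i$ give $|a_i-b_i|=O(1/\Lambda)$ for all $i$. So $\partial_{a_i}F+\partial_{b_i}F$ is within $1/4$ of $\partial_i\bar f(a)$. For some $i$, it then exceeds $3/4$ in absolute value, a contradiction.

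**The dual chains.** For scalars $a,b$ and $y\in\mathbb R^n$, let

$$\psi(a,b,y)=\beta(ay_1-by_n)-\frac12\sum_{r<n}(y_r-y_{r+1})^2-\frac{\|y\|^2}{2n^2}.$$

We call the squared differences *links*. Let $Z=(\mathcal L+n^{-2}I)^{-1}$, where $\mathcal L$ is the Laplacian of the path. The first column of $Z$ is nonnegative, sums to $n^2$, and satisfies

$$Z_{r1}-Z_{r+1,1}=n^{-2}\sum_{l>r}Z_{l1}.$$

So the column is decreasing, and this difference is at most $(n-r)/n$. It follows that $n/2\le Z_{n1}\le Z_{11}=Z_{nn}\le3n/2$. Choosing $\beta^2=\Lambda/Z_{n1}$ gives

$$\max_y\psi=\tfrac\Lambda2(a-b)^2+\tfrac{\Lambda'}2(a^2+b^2),\qquad\Lambda'=\Lambda(Z_{11}/Z_{n1}-1)\in[0,2\Lambda].$$

Thus $F$ is the primal function of

$$f=\sum_{i=1}^T\Big[h(b_{i-1},a_i)-\frac{\Lambda'}2(a_i^2+b_i^2)+\frac1M\sum_{j=1}^M\psi(a_i,b_i,y_{ij})\Big].$$

Place the $TMn$ dual coordinates at uniformly random distinct positions among $d_y\ge\max\{2TMn,1/\delta\}$. Give each unused coordinate the term $-y^2/(2Mn^2)$.

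**The local losses.** Take $2M$ disjoint groups of workers $A_j,A_j'$, each of size at least $K/(8M)$. Give the odd links of the chains $y_{ij}$ to the workers of $A_j$, multiplied by $K/|A_j|$. Give the even links to $A_j'$ in the same way. Give all other terms to everyone. The local losses average to $f$, are $\ell$-smooth for an absolute constant $\ell$, and are $1/(Mn^2)$-strongly concave.

Replace each loss by $(L\varsigma^2/\ell)f^{(k)}(z/\varsigma)$ with $\varsigma=8\ell\epsilon/L$. Choose $n=\lfloor\sqrt{\kappa/(\ell M)}\rfloor$, and choose $T=\Theta(N)$, $T\ge2$, so that the initial gap is at most $\Delta$. The assumptions then hold, and $a_T=0$ implies $\|\nabla F\|>2\epsilon$. In both cases below, the hypothesis on $\kappa$ ensures $n\ge5+\log_2M$.

**Progress.** Suppose $A_j$ and $A_j'$ are at distance at least $D$. Suppose also that a coordinate can pass between them only if it is broadcast by a member of a set $S_j$ of size $s$.

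A query activates only $a_1$ and coordinates that share a term with an active one. So, between the first activations of $a_i$ and $b_i$, some chain $j$ must be activated in order from end to end. Only then can $a_{i+1}$ become active.

Fix $2\le r<n$ in that chain. Until coordinate $r+1$ is active, only the holders of link $(r-1,r)$ can activate coordinate $r$ by a query. Coordinate $r+1$ must be activated by the other group. So coordinate $r$ must first travel between the two groups. In particular, activating $a_T$ takes at least $(T-1)(n-2)D$ rounds.

Now condition on the broadcast sets, which are independent of the placement. Define times $t_1=0,t_2,\dots,t_T$ as follows. For each chain $j$, start at $t_i$. For $r=2,\dots,n-1$ in turn, wait for the next round in which a member of $S_j$ has the position of $y_{ijr}$ in its broadcast set. Let $t_{i+1}$ be the earliest finishing time over $j$. By the previous paragraph and induction, $a_i$ is not active before $t_i$ rounds have passed.

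Reveal the positions in the order of $(i,j,r)$. Call a wait *short* if it lasts at most $1/(32s\delta)$ rounds. Its starting time is determined by earlier positions, and the new position is uniform over at least $d_y/2$ values. So each wait is short with conditional probability at most $1/16$.

In block $i$, the probability that some chain has at least half of its waits short is at most

$$M\,2^{n-2}\,16^{-(n-2)/2}\le\tfrac18.$$

By Markov's inequality, with probability at least $3/4$, at least half of the first $T-1$ blocks have no such chain. In that event,

$$t_T\ge\frac{(T-1)(n-2)}{128\,s\delta}.$$

Any earlier output has $\mathbb E\|\nabla F\|^2\ge3\epsilon^2$, and the same holds for some fixed placement. So $\Omega(Nn(D+\frac1{s\delta}))$ rounds are necessary.

**(a)** Arrange the workers in $H+2$ cliques, with consecutive cliques completely joined. The $H$ middle cliques have $m$ workers each. The end cliques $A_1,A_1'$ have at least $\lfloor K/4\rfloor$ workers each.

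The $j$-th vertices of the middle cliques form a path. Root it at its first vertex, and attach every other worker to its neighbor on the path that is nearest the root. These trees form an $(m,H)$-backbone. Apply the bound with $M=1$, $D=H+1$, and $S_1$ a middle clique, so that $s=m$.

**(b)** Take $M=\lfloor K/2\rfloor$, singleton groups and $S_j=A_j\cup A_j'$. Then $s=2$ and $n=\Theta(\sqrt{\kappa/K})$, which gives the claim. In this regime the bound also dominates the additive term $1/\delta$ in (3). ∎
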